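# BORROWED STRENGTH DELAYS NEYMAN ALLOCATION: BUDGET BOUNDS FOR FIXED-WEIGHT ACQUISITION ON DEEP LATTICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When experiments are chosen from a lattice of categorical conditions, a hierarchical prior lets each bin borrow strength from the others. The ZALMBIES rule divides a value weight by the resulting effective sample size, and with fixed weights its allocation is known to converge to Neyman proportions. We bound the budget this takes from both sides. We consider full lattices of depth $D$ with bounded cardinalities and bounded initial counts, fixed weights of bounded ratio, and a tier factor $\gamma>1+\sqrt2$, which includes the default. The governing quantity is $n_*$, a geometric mean of prior precision eigenvalues that grows exponentially in $D$. For a small fixed tolerance $\varepsilon$ and large $D$, a budget of $n_*e^{O(\sqrt D)}$ samples per bin suffices, while $n_*e^{-O(\varepsilon^{1/5}D)}$ are necessary for every weight vector with non-vanishing spread. For i.i.d. weights, on lattices with a positive fraction of non-binary dimensions, we find the exact limiting allocation throughout the transition. It is the Neyman allocation soft-thresholded at a level set by the Gaussian distribution function. In a two-valued example, exponentially many samples per bin have been spent, almost none of them on most of the lattice. Equal allocation then beats the rule on the weighted variance criterion that motivates it.

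## 1 INTRODUCTION

In prospective data collection the budget is fixed before any experiment is run, so a limit theorem is useful only if the limit arrives within that budget. This work asks when it arrives for ZALMBIES (Anonymous, 2026), a rule for choosing experiments from their metadata. The rule scores bin $k$ by $\hat U_k\alpha_k^{-\beta}$, where $\hat U_k$ is a value weight and $\alpha_k$ is an effective sample size under a hierarchical ANOVA prior. Proposition 6 of that paper shows that, with the weights held fixed, the counts become proportional to $\hat U_k^{1/\beta}$. At $\beta=1$ this is read as Neyman allocation.

No rate accompanies the result. Its proof relies on a cap $b_{\max}$ on the strength a bin can borrow, and implies that $O(b_{\max})$ samples per bin suffice. The authors suggest that borrowing stops mattering once each bin has enough data for a classical estimate. If so, a constant number of samples per bin would be enough, as it is for independent strata.

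Neither scale is correct. The cap $b_{\max}$ is the arithmetic mean of the prior precision eigenvalues, and the budget is set by their geometric mean $n_*$. At the default $\gamma=3$, with three categories per dimension,

$$b_{\max}=\tfrac13(2.1)^D,\qquad n_*=\tfrac13(1.392\ldots)^D .$$

Our results concern fixed weights of bounded ratio on deep full lattices, under the assumptions of Section 3.1. We make four contributions. **(i)** We show that $n_*e^{O(\sqrt D)}$ samples per bin suffice, an exponential improvement on $b_{\max}$ (Theorem 1). **(ii)** We prove a lower bound whose exponential rate matches this as the tolerance tends to zero. It holds for every weight vector with non-vanishing spread, including a single main effect (Theorem 2). **(iii)** For i.i.d. weights, with a positive fraction of non-binary dimensions, we determine the allocation across the whole transition. This shows that the $\sqrt D$ in the upper bound is necessary (Theorem 3). **(iv)** In that setting we construct an example where the rule loses to equal allocation on its own weighted variance criterion, by a factor approaching the ratio of the weights (Corollary 4).

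## 2 RELATED WORK

**Stratified Allocation** — For independent strata, sequential rules for Neyman allocation (Neyman, 1934) are divisor methods of apportionment (Balinski & Young, 1982; Wright, 2017). With bounded weight ratios they are accurate after a constant number of samples per stratum. Morikawa et al. (2026) prove convergence with unknown variances and a fixed number of strata. The closest precedent for Theorem 3 is Ericson (1965): under independent normal priors, the optimal allocation subtracts a prior count from each Neyman share and truncates at zero. There the prior count is an input. Here it is generated by the rule's own acquisitions and is comparable to the budget per bin.

**Sequential Optimal Design** — Sampling at the largest predictive variance goes back to Wynn (1970) and Fedorov (1972). Kujala (2016) proves asymptotic optimality of myopic rules that maximize information per unit cost, and we use that reading of the value weight. These results fix the model while the budget grows. We are not aware of an earlier lower bound on the delay caused by borrowing, or of a limit law for the allocation during it.

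**Lattice Priors and Effective Media** — Apart from its intercept, the ANOVA prior is a heat kernel on a Hamming graph (Kondor & Lafferty, 2002; Doumont et al., 2025). Our equation for the borrowed strength is a form of the coherent potential approximation (Soven, 1967). That approximation is known in physics to become exact at large coordination number (Vlaming & Vollhardt, 1992), and it holds under freeness (Neu & Speicher, 1994). We prove the case we need with the small-influence argument of Kahn et al. (1988) and Talagrand (1994). A further argument is needed to pass from independent counts to greedy ones, which depend on all the weights and can never be withdrawn.

## 3 METHODOLOGY

We first state the setting, then diagonalize the prior, and finally express the rule through an information function and a cost.

### 3.1 PROBLEM SETTING

The lattice is $\mathcal K=\prod_{d=1}^D\mathbb Z_{m_d}$, with $K=\prod_d m_d$ bins. The ANOVA encoding has one column for each subset of dimensions and each choice of categories on that subset. The $0$–$1$ vector $x_k$ marks the columns that agree with bin $k$. A column involving $t\ge1$ dimensions has prior precision $\gamma^{t-1}$, and the intercept has precision $\lambda_0\in(0,\gamma^{-1}]$. With these precisions in a diagonal matrix $\Lambda$, the effective sample size at counts $n=(n_k)$ is

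$$\alpha_k(n)^{-1}=x_k^T\Big(\Lambda+\sum_j n_jx_jx_j^T\Big)^{-1}x_k .$$

Fix $\beta>0$ and positive weights $\hat U_k$, and put $u_k=\hat U_k^{1/\beta}$. Each step adds one sample to a bin maximizing $u_k/\alpha_k$, with arbitrary tie-breaking. This is the ZALMBIES rule with its weights frozen, as in its convergence result.

**Standing assumptions.** We assume the following, with $\bar m,\gamma,\lambda_0,R,h$ fixed as $D$ grows.

1. The cardinalities satisfy $2\le m_d\le\bar m$, and $\gamma>1+\sqrt2$.
2. After rescaling, $1\le u_k\le R$ for every bin.
3. The initial history, possibly empty, has at most $h$ samples per bin, where $h\ge1$.

Constants $c,C>0$ may depend on these parameters and may change from line to line.

Let $N_0$ be the size of the history and $n(N)$ the counts when the total is $N$. We call the proportions $u_k/\sum_ju_j$ the *Neyman target*, and measure the distance to it by

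$$\Delta(N)=\frac12\sum_k\Big|\frac{n_k(N)}N-\frac{u_k}{\sum_ju_j}\Big| .$$

The *burn-in* $T_\varepsilon$ is the least $T$ such that $\Delta(N)\le\varepsilon$ for all $N\ge T$.

### 3.2 THE SPECTRUM OF THE PRIOR

Let $\Sigma_{jk}=x_j^T\Lambda^{-1}x_k$ be the prior covariance of the bin means, and let $\Pi=\Sigma^{-1}$. Summing over the columns that two bins share gives

$$\Sigma=\Sigma^\circ+(\lambda_0^{-1}-\gamma)\mathbf 1\mathbf 1^T,\qquad \Sigma^\circ=\gamma\bigotimes_{d=1}^D\big(\mathbf 1_{m_d}\mathbf 1_{m_d}^T+\gamma^{-1}I\big).$$

Both matrices commute with translations of $\mathcal K$, so the characters $\xi\in\mathcal K$ diagonalize them. With $w_d=\log(1+\gamma m_d)$, the eigenvalues $\pi_\xi^\circ$ of $(\Sigma^\circ)^{-1}$ satisfy

$$\log\pi^\circ_\xi=(D-1)\log\gamma-\sum_dw_d\,1[\xi_d=0].\tag{1}$$

The eigenvalues $\pi_\xi$ of $\Pi$ equal these except at $\xi=0$, and in all cases $\lambda_0\gamma\,\pi^\circ_\xi\le\pi_\xi\le\pi^\circ_\xi$.

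Write $\pi$ and $\pi^\circ$ for the eigenvalues at a uniformly random $\xi$. Then (1) is a sum of independent bounded terms. Its mean is $\log n_*$ and its variance is $\sigma^2$, where

$$n_*=\gamma^{D-1}\prod_d(1+\gamma m_d)^{-1/m_d},\qquad \sigma^2=\sum_d\frac{m_d-1}{m_d^2}\,w_d^2 .\tag{2}$$

Both $\sigma^2$ and $W=\sum_dw_d^2$ are of order $D$. Since $(1+\gamma m)^{1/m}\le\sqrt{1+2\gamma}<\gamma$ for $m\geq2$, the quantity $n_*$ grows exponentially in $D$. The arithmetic mean is

$$\mathbb E\pi^\circ=\gamma^{D-1}\prod_d\frac{m_d-1+\gamma^{-1}}{m_d+\gamma^{-1}},$$

which is exactly the cap $b_{\max}$ of Anonymous (2026, Proposition 2).

### 3.3 INFORMATION, COST, AND LEVEL

For real counts $n\ge0$, define

$$G(n)=(\Pi+\operatorname{diag}n)^{-1},\qquad v_k(n)=G(n)_{kk},\qquad F(n)=\log\det(I+\Sigma\operatorname{diag}n).$$

The Woodbury identity gives $v_k=1/\alpha_k$, and a Schur complement gives $\alpha_k>n_k$. The function $F$ is nonnegative and concave. Its gradient is $v$ and its Hessian is $-G\circ G$, where $\circ$ is the entrywise product. One acquisition in bin $k$ raises $F$ by $\log(1+v_k)$.

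In the semidefinite order, $G$ decreases with $n$, and $G(rn)\succeq G(n)/r$ for $r\ge1$. Hence the *degrees of freedom*

$$\operatorname{df}(n)=\langle v(n),n\rangle=K-\operatorname{tr}(\Pi G(n))$$

increase with $n$. At equal counts $\ell$, translation invariance gives

$$\ell\,v_k(\ell\mathbf 1)=\frac{\operatorname{df}(\ell\mathbf 1)}K=\phi(\ell):=\mathbb E\frac{\ell}{\ell+\pi}.$$

Finally, define the *cost* and the *level* by

$$\kappa(n)=\sum_k\frac{n_k}{u_k},\qquad L_N=\min_k\frac{\alpha_k(n(N))}{u_k}.$$

The rule maximizes marginal information per unit cost, and that maximum equals $1/L_N$. The level never decreases.

## 4 RESULTS

All statements are under the standing assumptions. The first is non-asymptotic.

**Theorem 1** (A sufficient budget)**.** *For every weight vector and every $\varepsilon\in(0,1)$, we have $\Delta(N)\le\varepsilon$ whenever*

$$\frac NK\ \ge\ \frac{12R^2}{\varepsilon}\,\max\Big\{h,\ n_*\exp\sqrt{\tfrac W2\log\tfrac{3R}{\varepsilon}}\Big\}.$$

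Constant weights would make a lower bound a question about balance alone. The next theorem assumes only that the weights stay away from that case.

**Theorem 2** (A necessary budget)**.** *Fix $\nu>0$. There are $\varepsilon_0,C>0$ with the following property. For each $\varepsilon\in(0,\varepsilon_0]$ and all sufficiently large $D$, if the variance of $\log u_k$ over the bins is at least $\nu$, then*

$$T_\varepsilon\ \ge\ K\,n_*\exp\big(-C\varepsilon^{1/5}D\big).$$

For such weights the two theorems identify the exponential rate:

$$\lim_{\varepsilon\to0}\ \limsup_{D\to\infty}\ \frac1D\Big|\log\frac{T_\varepsilon}{Kn_*}\Big|=0 .$$

The rate is independent of $\beta$ and of the weights.

For i.i.d. weights we can describe the transition itself. Let $\Phi$ be the standard normal distribution function.

**Theorem 3** (The allocation inside the window)**.** *Suppose a fixed positive fraction of the dimensions have $m_d\ge3$. Let the $u_k$ be independent copies of a fixed random variable $u\in[1,R]$. Let $N=N_D$ satisfy*

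$$\frac1\sigma\log\frac N{Kn_*}\ \longrightarrow\ z\in\mathbb R ,$$

*and let $\theta>0$ be the unique solution of*

$$\mathbb E\,(1-\theta/u)_+=\Phi(z).\tag{3}$$

*Then, in probability as $D\to\infty$,*

$$\sum_k\Big|\frac{n_k(N)}N-\frac{(u_k-\theta)_+}{\sum_j(u_j-\theta)_+}\Big|\ \longrightarrow\ 0 .$$

As $z\to+\infty$ the threshold $\theta$ tends to zero, recovering the Neyman target. As $z\to-\infty$ it rises to the top of the support of $u$. The budget then goes to the highest-valued bins, whichever fixed $\beta$ was chosen.

*Remark 1* (The window in Theorem 1 is necessary). Suppose $u$ is not constant, and write $\bar u=\mathbb Eu$. For large $z$, (3) gives $\theta=(1-\Phi(z))/\mathbb E[1/u]<1$, and Theorem 3 yields

$$\Delta(N)\longrightarrow\frac{\theta\,\mathbb E|u-\bar u|}{2\bar u(\bar u-\theta)} .$$

For small $\varepsilon$ this exceeds $\varepsilon$ at $z=\sqrt{\log(1/\varepsilon)}$. Together with Theorem 1, it follows that $\log(T_\varepsilon/(Kn_*))$ is of order $\sqrt{D\log(1/\varepsilon)}$, with probability tending to one as $D\to\infty$.

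The Neyman target is motivated by the weighted variance

$$V(n)=\sum_k\frac{u_k^2}{\alpha_k(n)},$$

which it minimizes when there is no borrowing (Anonymous, 2026, Remark 5). Inside the window the rule can do worse on $V$ than ignoring the weights.

**Corollary 4** (Starvation and its cost)**.** *In Theorem 3, let $u=R>1$ with probability $q\in(0,1)$ and $u=1$ otherwise. Choose $z$ with $\Phi(z)=q(1-1/R)$. Then the following limits hold in probability.*

(i) *The share of the budget spent on bins of weight $1$ tends to zero, although their target share tends to $(1-q)/(1-q+qR)$.*

(ii) *Relative to equal allocation of the same budget,*

$$\frac{V(n(N))}{V((N/K)\mathbf 1)}\ \longrightarrow\ \frac{R\,(1-q+qR)}{1-q+qR^2}\ >1 .$$

*This limit tends to $R$ as $q\to0$. For every law and every $z$ in Theorem 3, the ratio is at most $R+o_P(1)$.*

For example, take $R=2$ and $q$ small. The rule has collected exponentially many samples per bin, yet nearly the whole lattice has received a vanishing share of them. Equal allocation reaches the same value of $V$ with about half the budget.

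## 5 DISCUSSION

The mechanism is visible in the identity $\alpha_k=n_k+b_k$, where $b_k$ is the borrowed strength. At the budgets of Theorem 3, the data resolve a fraction $\Phi(z)$ of the prior's eigendirections. The prior holds the others nearly fixed, so neighboring bins remain informative about each other. The proof shows that the rule then behaves as if every bin borrowed $\theta L_N$ samples, an amount comparable to the counts themselves. Borrowing fades only when most eigendirections are resolved, which is why the typical eigenvalue sets the scale.

The condition on $\gamma$ marks a real change. Theorem 1 does not use it, and on binary lattices with $1<\gamma<1+\sqrt2$ the quantity $n_*$ is exponentially small. A constant number of samples per bin then suffices. The default $\gamma=3$ lies on the other side of this boundary for every cardinality.

Formula (2) is easy to evaluate before collecting data. The MuJoCo lattice of Anonymous (2026) has cardinalities $(3,3,6,5,3)$, which give $n_*\approx2.8$, $\sigma\approx2.4$, and $b_{\max}\approx19$. Its budgets of 1 to 5.5 samples per bin lie within $\sigma/2$ of $n_*$ on the logarithmic scale. This is only an indication, since five dimensions are far from the limit.

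The results have three limitations. They hold for frozen weights and do not cover refitting between batches. They concern the allocation and the surrogate criterion $V$, so they do not contradict the reported gains in downstream accuracy. The exact profile requires i.i.d. weights, whereas a fitted surrogate is typically smoother. Theorem 2 covers smooth weights, but we have not determined their profile or the best dependence on $\varepsilon$.

## 6 CONCLUSIONS

Under the standing assumptions, the Neyman limit of fixed-weight ZALMBIES admits a budget guarantee exponentially better than the cap on borrowed strength suggests. For weights with non-vanishing spread, its exponential rate cannot be improved further as the tolerance tends to zero. For i.i.d. weights on lattices with enough non-binary dimensions, the rule passes from exploitation to Neyman allocation through an explicit family of thresholded designs.

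## A THE SUFFICIENT BUDGET

Three bounds hold along every run. We set $L_{N_0-1}=0$.

**Lemma 5** (Invariants of the rule)**.** *Let $n=n(N)$, and let $L>0$ satisfy $L_{N-1}\le L\le L_N$. For every bin $k$ and every $\eta>0$:*

(a) $v_k(n)\le1/(Lu_k)$;

(b) $n_k\le Lu_k+h$;

(c) $K\big(\mathbb P(\pi\le\eta L)-\eta\big)\le\operatorname{df}(n)\le\kappa(n)/L$.

*Proof.* Part (a) follows from the definition of the level.

For (b), a bin that was never selected has $n_k\le h$. If it was last selected at time $N'<N$, then $n_k-1<\alpha_k(n(N'))=L_{N'}u_k\le Lu_k$.

The upper bound in (c) follows from (a). For the lower bound, let $g_\xi$ be the diagonal entries of $G(n)$ in an orthonormal eigenbasis of $\Pi$. Then $0\le\pi_\xi g_\xi\le1$ because $G\preceq\Pi^{-1}$, and $\sum_\xi g_\xi=\operatorname{tr}G\le K/L$ by (a). Splitting the sum according to whether $\pi_\xi>\eta L$ gives

$$\operatorname{tr}(\Pi G)=\sum_\xi\pi_\xi g_\xi\le K\,\mathbb P(\pi>\eta L)+\eta K .\qquad\square$$

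*Proof of Theorem 1.* Put $L=L_N$, $\eta=\varepsilon/(3R)$, and $\zeta=\mathbb P(\pi>\eta L)+\eta$. The numbers $r_k=Lu_k+h-n_k$ are nonnegative by (b), and (c) gives

$$\sum_k\frac{r_k}{Lu_k}\le K+\frac{Kh}L-\frac{\kappa(n)}L\le K\Big(\zeta+\frac hL\Big).$$

Hence $\|n-Lu\|_1\le\sum_kr_k+hK\le RLK\zeta+2RhK$.

Summing (b) gives $L\ge(N/K-h)/R\ge N/(2RK)$. Normalizing two nonnegative vectors $a,b$ leaves them at $\ell^1$ distance at most $2\|a-b\|_1/\|b\|_1$. Therefore

$$\Delta(N)\le R\,\mathbb P(\pi>\eta L)+R\eta+\frac{4R^2hK}N .$$

The last two terms are each at most $\varepsilon/3$. For the first, Hoeffding's inequality (Hoeffding, 1963) applied to (1) gives $\mathbb P(\pi>n_*e^x)\le e^{-2x^2/W}$. The hypothesis ensures $\eta L\ge n_*e^x$ for $x=\sqrt{(W/2)\log(3R/\varepsilon)}$, so this term is also at most $\varepsilon/3$. $\square$

## B THE NECESSARY BUDGET

We choose a scale at which new eigendirections are still being resolved. At that scale, a tilt of the Neyman target yields more information for the same cost, so a greedy rule cannot keep following the target.

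*Proof of Theorem 2.* Fix a small $s\in(0,\frac12]$, to be chosen in terms of $\varepsilon$. Constants may depend on $\nu$, but not on $s$, $\varepsilon$, or $D$. We take $D$ large in terms of $s$ and $\varepsilon$.

*Choosing the scale.* Let $\ell$ maximize $\phi(t)t^{-s}$ over $(0,n_*]$. A maximizer exists because $\phi(t)=O(t)$ near zero. Put $M=K\phi(\ell)$ and $\psi=\ell/(\ell+\pi)$.

Maximality gives $\phi(t)\le\phi(\ell)(t/\ell)^s$ for $t\le\ell$, and $\ell\phi'(\ell)\ge s\phi(\ell)$. Since $\ell\phi'(\ell)=\mathbb E[\psi(1-\psi)]$, we obtain

$$F(\ell\mathbf 1)=K\int_0^\ell\phi(t)\frac{dt}t\le\frac Ms,\qquad \mathbb E\psi^2\le(1-s)\phi(\ell).\tag{4}$$

The central limit theorem gives $\phi(n_*)\to\frac12$. Using $\psi\le(\ell/\pi)^{2s}$ and Hoeffding's bound on the moment generating function of (1),

$$\tfrac14\le\phi(n_*)\le\phi(\ell)(n_*/\ell)^s\le(\ell/n_*)^s(\lambda_0\gamma)^{-2s}e^{s^2W/2}.$$

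Thus

$$\ell\ge n_*\exp(-sW/2-C/s).\tag{5}$$

For $s$ below a constant, this implies $\ell\to\infty$.

*A better direction.* Let $a_k=\log u_k-K^{-1}\sum_j\log u_j$. Then $\sum_k a_k=0$, $|a_k|\le\log R$, and $\sum_k a_k^2\ge\nu K$. Consider $f(t)=F(n)$ along the curve $n_k=\ell e^{ta_k}$. We have $f'(t)=\sum_ka_kn_kv_k(n)$, so $f'(0)=0$. Using $a_ja_k\le(a_j^2+a_k^2)/2$,

$$f''(t)=\sum_ka_k^2n_kG_{kk}-\sum_{j,k}a_ja_kn_jn_kG_{jk}^2\ \ge\ \sum_ka_k^2n_k\Big(G_{kk}-\sum_jn_jG_{jk}^2\Big).\tag{6}$$

The bracket equals $(G\Pi G)_{kk}\ge0$, so $f$ is convex.

Now let $t\geq0$ satisfy $r:=R^t\le1+s/20$, and put $G_0=G(\ell\mathbf 1)$. All counts lie in $[\ell/r,r\ell]$, so $G_{kk}\ge\phi(\ell)/(r\ell)$. Moreover,

$$G=\big(I+G_0(\operatorname{diag}n-\ell I)\big)^{-1}G_0,\qquad \|G_0(\operatorname{diag}n-\ell I)\|\le r-1 .$$

Hence $\|Ge_k\|\le\|G_0e_k\|/(2-r)$, and translation invariance gives $\|G_0e_k\|^2=\mathbb E\psi^2/\ell^2$. By (4), the bracket in (6) is at least

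$$\frac{\phi(\ell)}\ell\Big(\frac1r-\frac{r(1-s)}{(2-r)^2}\Big)\ge\frac{s\,\phi(\ell)}{2\ell}.$$

So $f''\ge\nu sM/4$ on an initial subinterval of $[0,1]$ of length at least $cs$. By convexity, $f'(1)\ge cs^2M$.

Define

$$p_k=\ell e^{a_k},\qquad p'_k=p_k\Big(1+\frac{a_k}{\log R}\Big).$$

The vector $p$ is proportional to the Neyman target. We have $0\le p'\le2p$ and $\kappa(p')=\kappa(p)$. Since $\ell/R\le p_k\le R\ell$, we also have $M/R\le\operatorname{df}(p)\le RM$. Therefore, with $\eta=c_1s^2\le\frac12$ for a suitable constant $c_1>0$,

$$\langle v(p),p'\rangle=\operatorname{df}(p)+\frac{f'(1)}{\log R}\ge(1+6\eta)\operatorname{df}(p).\tag{7}$$

*Comparing the run with the target.* Let $P=\sum_kp_k$, which lies in $[K\ell,RK\ell]$. Set $N_1=\lceil P\rceil$ and $N_2=\lceil(1+\eta)P\rceil$. Write $n^i=n(N_i)$ and $\tau_i=1/L_{N_i}$. Suppose that $\Delta(N_1)$ and $\Delta(N_2)$ are both at most $\varepsilon$. Then

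$$\|n^1-p\|_1+\|n^2-(1+\eta)p\|_1\le C\varepsilon P.\tag{8}$$

At least $N_1/2$ acquisitions precede time $N_1$, and each raised $F$ by at least $\log(1+\tau_1/R)$. By concavity and (4),

$$\frac{N_1}2\log\Big(1+\frac{\tau_1}R\Big)\le F(n^1)\le F(\ell\mathbf 1)+\langle v(\ell\mathbf 1),n^1\rangle\le\frac{CM}s .$$

Since $M/P\le1/\ell\to0$, this gives $\tau_2\le\tau_1\le CM/(sP)\to0$. Also $v_k(p)\le RM/(K\ell)\le R^2M/P$. So the gradient of $F$ has sup norm at most $CM/(sP)$ at every vector that dominates $n^1$ or $p$.

Put $E=\varepsilon M/s$. By (8) and concavity, each of the following replacements changes $F$ by $O(E)$:

- $n^1$ by $p$;
- $n^2$ by $(1+\eta)p$;
- $n^2+\eta p'$ by $(1+\eta)p+\eta p'$.

*The contradiction.* The gain between the two times satisfies

$$F(n^2)-F(n^1)\le F((1+\eta)p)-F(p)+O(E)\le\eta\operatorname{df}(p)+O(E).\tag{9}$$

An acquisition in bin $k$ during this interval gains at least $\log(1+\tau_2/u_k)\ge\tau_2/u_k-\tau_2^2$. Summing, and using (8) and $\tau_2\le\varepsilon$,

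$$F(n^2)-F(n^1)\ge\tau_2\eta\,\kappa(p)-O(E).\tag{10}$$

On the other hand, Lemma 5(a), concavity, and (7) give

$$\begin{aligned}
\tau_2\eta\,\kappa(p)=\tau_2\eta\,\kappa(p')&\ge\langle v(n^2),\eta p'\rangle\ge F(n^2+\eta p')-F(n^2)\\
&\ge F((1+\eta)p+\eta p')-F((1+\eta)p)-O(E)\\
&\ge\eta\,\langle v((1+3\eta)p),p'\rangle-O(E)\\
&\ge\eta\,\frac{1+6\eta}{1+3\eta}\operatorname{df}(p)-O(E)\ \ge\ \eta(1+\eta)\operatorname{df}(p)-O(E).
\end{aligned}$$

Combining this with (9) and (10) yields $\eta^2\operatorname{df}(p)=O(E)$. That is, $\varepsilon\ge c_2s^5$ for a constant $c_2>0$.

Choose $s=(2\varepsilon/c_2)^{1/5}$, which is small enough when $\varepsilon\le\varepsilon_0$. The last inequality then fails, so one of $\Delta(N_1),\Delta(N_2)$ exceeds $\varepsilon$. Hence $T_\varepsilon\ge K\ell$, and (5) completes the proof. $\square$

## C THE ALLOCATION INSIDE THE WINDOW

Fix $z$, and call a deterministic sequence $\ell=\ell_D$ *critical* if $\sigma^{-1}\log(\ell/n_*)\to z$. By (1) and the central limit theorem,

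$$\mathbb P(\pi\le\ell)\to\Phi(z),\qquad\phi(\ell)\to\Phi(z)\tag{11}$$

for every critical $\ell$. Since $\sigma\to\infty$, these limits are unchanged when $\ell$ or the eigenvalues are multiplied by factors bounded above and below.

We show in turn that i.i.d. counts give nearly constant borrowed strength, that $F$ is strongly concave at this scale, and that the rule nearly maximizes information minus cost. Constants in this appendix may also depend on $z$.

### C.1 BORROWED STRENGTH UNDER INDEPENDENT COUNTS

**Lemma 6** (Concentration of borrowed strength)**.** *Let $(y_k)$ be i.i.d. from a fixed law with finite support in $(0,\infty)$. Let $B>0$ solve $\mathbb E[y_k/(y_k+B)]=\Phi(z)$. For every critical $\ell$,*

$$\mathbb E\Big|\ell\,v_k(\ell y)-\frac1{y_k+B}\Big|\to0 ,$$

*and the left side does not depend on $k$.*

*Proof.* Constants here depend on the law, whose support lies in an interval $[y_-,y_+]\subset(0,\infty)$. Put $Y=\operatorname{diag}y$ and $\Gamma=(\Pi/\ell+Y)^{-1}=\ell G(\ell y)$. Independence of $k$ follows from translation invariance. By monotonicity of $\operatorname{df}$ and (11), uniformly in $y$,

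$$\operatorname{tr}(Y\Gamma)/K\to\Phi(z).\tag{12}$$

*Off-diagonal entries are small.* For a dimension $d$, form $\Sigma^{(d)}$ by replacing the $d$th tensor factor of $\Sigma^\circ$ with $\gamma^{-1}I$. Define $\Gamma^{(d)}$ from $\Sigma^{(d)}$ as $\Gamma$ is defined from $\Sigma$. Then $\Sigma^{(d)}\preceq\Sigma$, so $\Gamma^{(d)}\preceq\Gamma$. Also $\Gamma^{(d)}_{jk}=0$ whenever $j_d\ne k_d$.

The eigenvalues have changed by bounded factors, so (12) holds for $\Gamma^{(d)}$, uniformly in $d$. By translation invariance,

$$\mathbb E(\Gamma-\Gamma^{(d)})_{kk}\le\frac{\mathbb E\operatorname{tr}\big(Y(\Gamma-\Gamma^{(d)})\big)}{y_-K}\to0 .$$

An entry of a positive semidefinite matrix is bounded in absolute value by the average of the two corresponding diagonal entries. For $j\neq k$, choose $d$ with $j_d\ne k_d$. This gives

$$\max_{j\ne k}\mathbb E|\Gamma_{jk}|\to0.\tag{13}$$

*Influences are small.* Write $\Gamma_{kk}=1/(y_k+b)$, where

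$$b=\min\Big\{f^T(\Pi/\ell)f+\sum_{j\ne k}y_jf_j^2\ :\ f_k=1\Big\}.$$

The minimum is attained at $f=\Gamma e_k/\Gamma_{kk}$. Since $\Gamma_{kk}\ge\phi(\ell y_+)/y_+\ge c$, both $b$ and $\sum_jf_j^2$ are bounded.

If $y$ and $y'$ differ only at $j\neq k$, inserting each minimizer into the other problem gives

$$|b(y)-b(y')|\le y_+\big(f_j(y)^2+f_j(y')^2\big).$$

Let $\partial_jb=b-\mathbb E_jb$, where $\mathbb E_j$ averages over $y_j$, and let $\iota_j=\mathbb E|\partial_jb|$. Then $\iota_k=0$, and $\iota_j\le2y_+\mathbb Ef_j^2$ for $j\neq k$. With (13) and $|\Gamma_{jk}|\le1/y_-$, this yields

$$|\partial_jb|\le C,\qquad\sum_j\iota_j\le C,\qquad\max_j\iota_j\to0 .$$

*The variance vanishes.* For a function $g$ of $y$, let $g^{\le r}$ be the part of its Hoeffding decomposition made of terms involving at most $r$ variables. Hypercontractivity on finite product spaces states that $\|g^{\le r}\|_4\le C_0^r\|g^{\le r}\|_2$, where $C_0$ depends only on the smallest atom (O'Donnell, 2014, Chapter 10). Hölder's inequality then gives $\|g^{\le r}\|_2\le C_0^r\|g\|_{4/3}$.

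A term of $b$ involving a set $S$ of variables appears in $\partial_jb$ exactly when $j\in S$. Consequently

$$\operatorname{Var}b\le\sum_j\|(\partial_jb)^{\le r}\|_2^2+\frac1r\sum_j\|\partial_jb\|_2^2\le CC_0^{2r}\sum_j\iota_j^{3/2}+\frac Cr .$$

Letting $D\to\infty$ and then $r\to\infty$ shows that $\operatorname{Var}b\to0$.

Finally, (12) says that $\mathbb E[y_k/(y_k+b)]\to\Phi(z)$. The map $t\mapsto\mathbb E[y_k/(y_k+t)]$ is continuous and strictly decreasing, so $\mathbb Eb\to B$. $\square$

### C.2 STRONG CONCAVITY

**Lemma 7** (Curvature at the critical scale)**.** *Suppose a fixed positive fraction of the dimensions have $m_d\ge3$, and let $\ell$ be critical. For large $D$ and all $0\le n\le\ell\mathbf 1$,*

$$G(n)\circ G(n)\succeq c\,\ell^{-2}I .$$

*Proof.* Let $H=\ell G(\ell\mathbf 1)$. Since $\ell G(n)\succeq H$, the Schur product theorem gives $\ell^2G(n)\circ G(n)\succeq H\circ H$. The matrix $H$ is a convolution with eigenvalues $\psi_\xi=\ell/(\ell+\pi_\xi)$. Hence the eigenvalue of $H\circ H$ at the character $\omega$ is

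$$\mathbb E_\xi[\psi_\xi\psi_{\omega-\xi}]\ge\tfrac14\,\mathbb P\big(\pi^\circ_\xi\le\ell,\ \pi^\circ_{\omega-\xi}\le\ell\big).$$

By (1), the pair $(\log\pi^\circ_\xi,\log\pi^\circ_{\omega-\xi})$ is a sum of $D$ independent bounded vectors. The two components of the $d$th vector have equal variances. Their correlation is $1$ if $\omega_d=0$ and $-1/(m_d-1)$ otherwise. The correlation of the sums is therefore at least $-1+c$, uniformly in $\omega$.

Given any sequence of characters $\omega$, pass to a subsequence on which this correlation converges. By the bivariate central limit theorem, the probability tends to $\mathbb P(Z\le z,Z'\le z)$ for standard normals with correlation greater than $-1$. That limit is positive. Applying this to the minimizing characters proves the uniform bound. $\square$

### C.3 NEAR-OPTIMALITY OF THE GREEDY COUNTS

From now on $N/K$ is critical and $L=L_N$. Lemma 5(b) gives $L\ge(N/K-h)/R$. Lemma 5(c) with $\eta=\Phi(z)/4$ then gives $N/L\ge\operatorname{df}(n(N))\ge K\Phi(z)/2$ for large $D$. Thus, whatever the weights,

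$$c\,N/K\le L\le C\,N/K.\tag{14}$$

In particular $L\to\infty$. Define

$$J(x)=F(x)-\kappa(x)/L .$$

**Lemma 8** (The rule nearly maximizes information minus cost)**.** *Fix $A>0$. Uniformly over the weights and over $y\in[0,A]^{\mathcal K}$,*

$$J(n(N))\ge J(Ly)-o(K).$$

*Proof.* Trace the run as a path of pairs $(t,n)$, starting from $t=0$ and the initial history. Alternately raise $t$ to the current level with $n$ fixed, and make one acquisition with $t$ fixed. Stop at $(L,n(N))$. For $t>0$, Lemma 5 holds along this path with $t$ in place of $L$. Put

$$g=F(ty)-\kappa(y)-F(n)+\kappa(n)/t .$$

At the end of the path, $g=J(Ly)-J(n(N))$.

Concavity and Lemma 5(a) give

$$F(ty)\le F(n)+\langle v(n),ty-n\rangle\le F(n)+\kappa(y)-\operatorname{df}(n).$$

Therefore

$$g\le\kappa(n)/t-\operatorname{df}(n).\tag{15}$$

Fix $r>1$ and consider the part of the path with $L/r\le t\le L$. At its start, (15) and Lemma 5(b) give $g\le K(1+h/t)\le2K$.

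While $t$ rises, (15) implies

$$\frac{d}{dt}(tg)=g+\operatorname{df}(ty)-\frac{\kappa(n)}t\le\operatorname{df}(ty)-\operatorname{df}(n).$$

By (11) and (14), $\operatorname{df}(ty)\le K\phi(AL)\le K(\Phi(z)+o(1))$. Lemma 5(c), with $\eta$ fixed and then sent to zero, gives $\operatorname{df}(n)\ge K(\Phi(z)-o(1))$. So the derivative is at most $o(K)$.

An acquisition in bin $k$ has $v_k=1/(tu_k)$. It changes $tg$ by

$$t\big(v_k-\log(1+v_k)\big)\le\frac1{2t}\le\frac r{2L}.$$

There are at most $N=O(LK)$ acquisitions. Summing all contributions, the final value of $g$ satisfies

$$Lg\le\frac{2KL}r+L\cdot o(K)+O(rK).$$

Divide by $L$, let $D\to\infty$, and then let $r\to\infty$. $\square$

### C.4 THE THRESHOLD LAW

*Proof of Theorem 3.* The left side of (3) decreases continuously and strictly from $1$ to $0$ as $\theta$ runs from $0$ to the top of the support of $u$. So $\theta$ is well defined. Put $y_k=(u_k-\theta)_+$. Then $y_k+\theta=\max(u_k,\theta)$, and (3) reads

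$$\mathbb E[y_k/(y_k+\theta)]=\Phi(z).$$

For $\delta\in(0,1]$, let $y_k^\delta=\delta(\lfloor y_k/\delta\rfloor+1)$. These variables are i.i.d., positive, and finitely valued. Let $B_\delta$ be their constant from Lemma 6. The map $t\mapsto\mathbb E[y_k/(y_k+t)]$ is strictly decreasing, so $B_\delta\to\theta$ as $\delta\to0$.

The level $L$ is random, but $L\,v_k(Ly^\delta)=[(\Pi/L+\operatorname{diag}y^\delta)^{-1}]_{kk}$ is nondecreasing in $L$. Applying Lemma 6 at the two deterministic endpoints of (14) gives

$$\sum_k\Big|L\,v_k(Ly^\delta)-\frac1{y_k^\delta+B_\delta}\Big|=o_P(K).\tag{16}$$

Write $n=n(N)$ and $e=n/L-y^\delta$. For large $D$, both $n/L$ and $y^\delta$ lie in $[0,R+1]^{\mathcal K}$. By (14), Lemma 7 applies on the segment between $Ly^\delta$ and $n$. Taylor's theorem gives

$$J(n)\le J(Ly^\delta)+\sum_k\Big(L\,v_k(Ly^\delta)-\frac1{u_k}\Big)e_k-c\|e\|_2^2,\tag{17}$$

with $c$ independent of $\delta$.

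By (16), replacing $L\,v_k(Ly^\delta)$ with $1/\max(u_k,\theta)$ changes the linear term by at most $K\rho(\delta)+o_P(K)$, where $\rho(\delta)\to0$ as $\delta\to0$. The resulting coefficient vanishes when $u_k\ge\theta$. When $u_k<\theta$ it lies in $[-1,0]$, and $e_k\ge-\delta$ because $y_k^\delta=\delta$. The linear term is therefore at most $K(\rho(\delta)+\delta)+o_P(K)$.

Combining (17) with Lemma 8 gives

$$\|e\|_2^2\le CK\big(\rho(\delta)+\delta\big)+o_P(K).$$

Since $\delta$ is arbitrary and $|y_k^\delta-y_k|\le\delta$,

$$\|n/L-y\|_1=o_P(K).\tag{18}$$

Finally, $K^{-1}\sum_ky_k\to\mathbb E(u-\theta)_+>0$ in probability. Normalizing (18) proves the theorem. $\square$

*Proof of Corollary 4.* We first work with any law and any $z$ in Theorem 3. All limits are in probability. By (18) and (3),

$$\frac N{LK}\to\mathbb E(u-\theta)_+\le R\,\Phi(z).$$

Lemma 5(a) gives $V(n)\le\sum_ku_k/L$. For equal allocation,

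$$V((N/K)\mathbf 1)=\frac KN\,\phi(N/K)\sum_ku_k^2=\frac{K^2}N\big(\Phi(z)\,\mathbb Eu^2+o_P(1)\big).\tag{19}$$

So the ratio in (ii) is at most $R\,\mathbb Eu/\mathbb Eu^2+o_P(1)\le R+o_P(1)$.

In the two-valued example, (3) gives $\theta=1$, and (i) follows from Theorem 3. Here $N/(LK)\to q(R-1)=R\,\Phi(z)$, so it remains to bound $V(n)$ from below.

The function $V$ is convex and decreasing in the counts. At $Ly^\delta$ its partial derivatives have absolute value $\sum_ku_k^2G_{jk}^2\le R^2/(\delta L)^2$. Since $y^\delta\ge y$, (18) gives

$$V(n)\ge V(Ly^\delta)-\frac{R^2}{(\delta L)^2}\,\|(n-Ly^\delta)_+\|_1=V(Ly^\delta)-o_P(K/L).$$

By (16), $(L/K)\,V(Ly^\delta)\to\mathbb E[u_k^2/(y_k^\delta+B_\delta)]$, which tends to $\mathbb Eu$ as $\delta\to0$. Together with the upper bound, this shows $(L/K)\,V(n)\to\mathbb Eu$. Dividing by (19), the ratio converges to

$$\frac{R\,\mathbb Eu}{\mathbb Eu^2}=\frac{R\,(1-q+qR)}{1-q+qR^2}.\qquad\square$$
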